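\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\UX}{\mathcal{UX}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}
\title[ ]{Rearranged Quantile Curves Without Excluded Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops limit theory for rearranged quantile curves on
their entire domain. For non-monotone population curves, the
functional limit theorem of Chernozhukov, Fern\'andez-Val, and
Galichon (2010) applies only after neighborhoods of the critical
values are removed. Under weaker assumptions we find sharp first
order bounds for the rearrangement operator at every point. From
them we obtain an explicit condition that is necessary and sufficient
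for the operator to be differentiable on the entire domain, in the
sense of convergence of graphs and locally uniformly in the curve.
The condition holds if no two critical points or endpoints share a
level, and also if ties are transversal in the covariates. Under it
the limit law and the validity of the bootstrap extend to all
quantile indices and covariate values. Uniform bootstrap bands are
then asymptotically exact, even when the process has no limit in the
supremum norm and the bootstrap fails at individual indices. For
piecewise analytic curves we show that a limit law on the entire
domain always exists. Examples show that under the earlier
assumptions alone a nominal 95\% band can have coverage 90\%, and the
maximal estimation error can fail to have a limit law.
\end{abstract}

\section{Introduction}

This paper addresses the problem of inference on a rearranged
quantile curve near the critical values of the curve being
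rearranged. Quantile curves that are fitted one index at a time need
not be monotone (Bassett and Koenker, 1982). Chernozhukov,
Fern\'andez-Val, and Galichon (2010), henceforth CFG, proposed to
replace such an estimate $\widehat Q$ by its increasing rearrangement
$\widehat Q^*$. Their main result (Propositions 2 and 5) states that
rearrangement is Hadamard differentiable, so that a functional limit
theorem for $\widehat Q-Q$ yields one for $\widehat Q^*-Q^*$, together
with validity of the bootstrap. If the population curve $Q$ is itself
non-monotone, as can happen in a misspecified linear model, the
result holds only on compact sets that avoid the critical values of
$Q$. These values are unknown and move with the covariates, so the
user has to estimate them and decide how much of the domain to
discard.

We show when nothing needs to be discarded. There are two obstacles.
The limit process typically jumps at a critical value, which rules
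out convergence in the supremum norm. This obstacle is removed by
measuring the distance between graphs, a notion still strong enough
for uniform bands. The second obstacle is that rearrangement is
nonlinear to first order in a shrinking neighborhood of each critical
value. Such a neighborhood does not affect integrals, but it can
determine the maximal error. Our main task is to find the range of
values that the error can take there.

We first review the available results. Mossino and Temam (1981)
computed the directional derivative of rearrangement in a weak sense,
which does not control suprema. The results of CFG that cover the
entire domain of a non-monotone curve likewise concern integrated or
smoothed curves. Chernozhukov, Fern\'andez-Val, and Luo (2018)
extended Hadamard differentiability to functions of several variables,
again at regular values. Dette et al.\ (2006) and Anevski and
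Foug\`eres (2019) derived pointwise limit laws for strictly monotone
targets. Jankowski and Wellner (2009) and Dette et al.\ (2026) treated
particular estimators of flat targets. Rearranging the end curves of a
band for $Q$, as in Chernozhukov et al.\ (2009), gives a band for
$Q^*$ on the entire domain, but in general a conservative one. The
mode of convergence that we use is the hypi-convergence of B\"ucher
et al.\ (2014), who applied it to copula and residual processes;
Zwingmann and Holzmann (2020) applied it to sample quantiles and
expectiles. We know of no earlier limit theorem for the uniform error
of a rearranged estimator across critical values.

The paper makes three contributions. First, we attach to every point
of the domain a finite set of weights and prove that they give sharp
bounds for the difference quotients of the rearrangement operator
(Proposition 2). At regular points the two bounds coincide and give
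the derivative of CFG. Second, we characterize the curves for which
this derivative is valid on the entire domain (Proposition 3), and
obtain for them the limit law, validity of the bootstrap, and exact
bands (Proposition 5 and Corollary 2). Third, we treat the remaining
curves. A limit law on the entire domain exists for all piecewise
analytic curves (Propositions 4 and 5), but not for all curves allowed
by CFG. A modified bootstrap band is valid for every curve
(Proposition 6).

Section 2 states the results, Section 3 works out three examples, and
Section 4 concludes. The Appendix contains the proofs.

\section{Analytical and Empirical Properties on the Entire Domain}

We begin with notation, then describe the population curve near its
critical values, and then turn to derivatives and limit laws.

\subsection{Rearrangement and the Distance Between Graphs}
Let $\X\subset\R^{d_x}$ be compact and let $\UX=[0,1]\times\X$. We
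write $z=(u,x)$ and $f(z)=f(u|x)$. Let $\ell^\infty$ and $C$ be the
spaces of bounded Borel functions and of continuous functions on
$\UX$, with the supremum norm $\|\cdot\|$. Let $C^1_u$ consist of the
$f\in C$ with $\partial_uf\in C$, normed by $\|f\|+\|\partial_uf\|$.
With $\lambda$ denoting Lebesgue measure on $[0,1]$, the distribution
function and the rearrangement of $Q\in\ell^\infty$ are
\[
F(y|x)=\lambda\{v:Q(v|x)\le y\},\qquad
Q^*(u|x)=\inf\{y:F(y|x)\ge u\},
\]
for $u>0$, and $Q^*(0|x)=Q^*(0+|x)$. We study the difference quotient
\begin{equation}\label{eq:Delta}
\Delta^Q_t(g,h):=\frac{(Q+tg+th)^*-(Q+tg)^*}{t},\qquad t>0.
\end{equation}
The estimation error corresponds to $g=0$. For the bootstrap, $g$ is
the sampling error and $h$ is the resampling error. Rearrangement
preserves order and commutes with adding constants, so it is a
contraction in the supremum norm. Hence
\begin{equation}\label{eq:lip}
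\|\Delta_t^Q(g,h)-\Delta_t^Q(g',h')\|\le2\|g-g'\|+\|h-h'\|,
\end{equation}
and the same holds for each fixed $x$.

Let $B(z,\epsilon)$ be the open ball in $\UX$. Define $d(f,f')$ as the
infimum of the $\epsilon>0$ such that
\begin{equation}\label{eq:d}
\inf_{B(z,\epsilon)}f'-\epsilon\le f(z)\le
\sup_{B(z,\epsilon)}f'+\epsilon\quad\text{for all }z\in\UX,
\end{equation}
and the same is true with $f$ and $f'$ exchanged. Thus $d$ compares
the epigraphs and the hypographs in the Hausdorff distance. It is a
semimetric for the hypi-convergence of B\"ucher et al.\ (2014), and
$d(f,f')\le\|f-f'\|$. Let $\HH$ be the metric space obtained from
$(\ell^\infty,d)$ by identifying functions at distance zero and
completing.

Fix a positive function $\sigma\in C$, which will set the shape of the
bands, and put $N(f):=\|f/\sigma\|$. By (\ref{eq:d}) and the uniform
continuity of $\sigma$, the map $N$ is uniformly continuous on
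$d$-bounded sets. It therefore extends continuously to $\HH$.

\subsection{Population Curves Near Their Critical Values}
The following assumption weakens Assumption 1 of CFG. It requires
neither differentiability in $x$ nor a uniform bound on the number of
critical points.

\medskip
\noindent\textbf{Assumption 1.} (Population curve). \textit{$Q\in
C_u^1$, and for each $x\in\X$ the function $\partial_uQ(\cdot|x)$ has
finitely many zeros.}
\medskip

Given $x$, call $v\in[0,1]$ \emph{critical} if $\partial_uQ(v|x)=0$,
and \emph{singular} if it is critical or equals $0$ or $1$. A singular
point is either a strict local extremum of $Q(\cdot|x)$, as the
endpoints always are, or an interior critical point around which
$Q(\cdot|x)$ is strictly monotone. We call the latter an
\emph{inflection}.

The \emph{roots} of $z=(u,x)$ are the solutions $v$ of
$Q(v|x)=Q^*(u|x)$. They form a nonempty finite set. Let $R(z)$ be the
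set of nonsingular roots and $R_\partial(z)$ the set of noncritical
roots in $\{0,1\}$. We call $z$ \emph{regular} if all its roots are
nonsingular. For a nonempty set $A$ of noncritical roots, define the
probability measure
\[
\pi_A:=\frac{\sum_{v\in A}r_v\delta_v}{\sum_{v\in A}r_v},\qquad
r_v:=\frac1{|\partial_uQ(v|x)|},
\]
where $\delta_v$ is the unit mass at $v$. For a measure $\pi$ on the
roots of $z$ we write $\pi h=\int h(v|x)\,\pi(dv)$. At a regular
point, the derivative found by CFG is $\pi_{R(z)}h$.

Two sets of weights govern the other points. The first, $W(z)$, is the
set of all weak limits of $\pi_{R(z_j)}$ along sequences of regular
points $z_j\to z$. We use it to extend the derivative to all of $\UX$:
\begin{equation}\label{eq:D}
D_h(z):=\max_{\pi\in W(z)}\pi h,\qquad h\in C.
\end{equation}
The second is the finite set $E(z)$ that consists of
\begin{enumerate}
\item[(i)] the measures $\delta_v$, for all critical roots $v$; and
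\item[(ii)] if no root is an inflection, the measures
$\pi_{R(z)\cup S}$, for all $S\subset R_\partial(z)$ such that
$R(z)\cup S\neq\emptyset$.
\end{enumerate}
As we show below, $E(z)$ lists the extreme weights that a small
perturbation of $Q$ can create near $z$. We say that $Q$ is
\emph{unfolded at $z$} if
\begin{equation}\label{eq:unfolded}
E(z)\subset\operatorname{conv}W(z),
\end{equation}
and that $Q$ is \emph{unfolded} if this holds at every $z\in\UX$.

\begin{proposition}[Basic properties and criteria for unfolding]
Let Assumption 1 hold.
\begin{enumerate}
\item The regular points form a dense open set, on which
$W(z)=E(z)=\{\pi_{R(z)}\}$. Each $W(z)$ is a nonempty compact set of
probability measures on the roots of $z$, and $W$ has a closed graph.
\item $Q$ is unfolded at every $z$ with at most one singular root.
\item Suppose no root of $z=(u,x)$ is an inflection. Let $\psi$ be a
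continuous map from a neighborhood of $0\in\R^m$ to $\X$ with
$\psi(0)=x$, such that $\partial_\theta Q(v|\psi(\theta))$ exists and
is continuous in $(v,\theta)$. If the vectors
$(1,\partial_\theta Q(v|\psi(\theta))|_{\theta=0})$, indexed by the
singular roots $v$, are linearly independent, then $Q$ is unfolded at
$z$.
\item Suppose some root of $z=(u,x)$ is an inflection. If for each
critical root $v$ there are $(v_j,x_j)\to(v,x)$ such that $v_j$ is the
only critical point of $Q(\cdot|x_j)$ at its level, then $Q$ is
unfolded at $z$.
\item Suppose $\X$ is finite and each $Q(\cdot|x)$ is twice
continuously differentiable, with nonzero second derivative at its
critical points. Then $Q$ is unfolded if and only if no $z$ has two
singular roots.
\end{enumerate}
\end{proposition}

Only ties between singular points can therefore violate
(\ref{eq:unfolded}). With continuous covariates ties are to be
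expected, because critical values cross as $x$ varies. Part (3) says
that transversal crossings do no harm. For example, in the linear
model $Q(u|x)=\beta_0(u)+x^{\mathsf T}\beta(u)$, a tie between two
local extrema $v$ and $v'$ at an interior $x$ satisfies its
independence condition as soon as $\beta(v)\neq\beta(v')$.

\subsection{Functional Derivatives on the Entire Domain}
We call $(t_n,Q_n,g_n,h_n)$ an \emph{admissible sequence} if $t_n>0$,
$t_n\to0$, $Q_n\to Q$ in $C^1_u$, and $g_n,h_n\in\ell^\infty$ converge
uniformly to limits $g,h\in C$. The curves $Q_n$ may approach $Q$ at
any rate and need not satisfy Assumption 1. We abbreviate
$\Delta_n:=\Delta_{t_n}^{Q_n}$.

\begin{proposition}[Sharp first order bounds at every point]
Let Assumption 1 hold and let $z\in\UX$.
\begin{enumerate}
\item For every admissible sequence and every $z_n\to z$, all limit
points of $\Delta_n(g_n,h_n)(z_n)$ lie in the interval
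\begin{equation}\label{eq:bounds}
\Big[\min_{\pi\in E(z)}\pi h,\ \max_{\pi\in E(z)}\pi h\Big].
\end{equation}
\item Let $\pi\in E(z)$, $H>0$, and positive $t_n\to0$ be given. There
are $Q_n\to Q$ in $C_u^1$ and a nonempty open set $O$ of vectors
indexed by the roots of $z$ with the following property. For each
$g\in C$ whose vector of values at the roots lies in $O$, there are
$z_n\to z$ such that
\[
\Delta_n(g,h)(z_n)\to\pi h
\]
for all $h\in C$ with $|h|<H$ at the roots. One can take $Q_n=Q$,
unless $z$ has an inflection root and a second critical root.
\end{enumerate}
\end{proposition}

Where the interval (\ref{eq:bounds}) is a single point, we obtain
uniform convergence.

\begin{corollary}[Derivative in the supremum norm]
Let Assumption 1 hold and let $\UX^1$ be the set of $z$ for which
$E(z)$ has one element. For every admissible sequence,
$\Delta_n(g_n,h_n)\to D_h$ uniformly on compact subsets of $\UX^1$.
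\end{corollary}

The set $\UX^1$ contains all regular points, so the corollary includes
Proposition 2(2) of CFG.\footnote{CFG also count as regular a level
attained at $0$ or $1$ with nonzero slope. If the level has no other
root, it is covered by Corollary 1. If it has another root, it has to
be excluded from their statement as well; see Section 3.2.} It also
contains every point with a single root, and every point whose only
critical root is an inflection. The next proposition is our main
analytical result.

\begin{proposition}[Characterization of differentiability on the
entire domain]
Under Assumption 1 the following statements are equivalent.
\begin{enumerate}
\item[(a)] $Q$ is unfolded.
\item[(b)] $d(\Delta_n(g_n,h_n),D_h)\to0$ for every admissible
sequence.
\end{enumerate}
If no inflection shares its level with another critical point, they
are also equivalent to (b) restricted to sequences with $Q_n=Q$.
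\end{proposition}

The limit in (b) does not depend on $g$, which is why the bootstrap
will be valid. The value of $\Delta_n(g,h)$ at a given point near a
critical level can depend on $g$, but the range of values taken
around that point does not in the limit.

If $Q$ is not unfolded, a nonlinear derivative may still exist. Call
$Q$ \emph{tame} if its graph is definable in an o-minimal expansion of
the real field (van den Dries, 1998). Tame curves include polynomial
splines on semialgebraic sets. They also include piecewise analytic
curves, meaning that $\UX$ splits into finitely many semialgebraic
pieces, on each of which $Q$ agrees with a function analytic near the
closure of the piece. Ties, flat parts, corners, and jumps are all
allowed.

\begin{proposition}[Directional derivative at tame curves]
Let $Q$ be bounded and tame. There is a Lipschitz map
$\Gamma:C\times C\to\HH$ such that
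$\Delta^Q_{t_n}(g_n,h_n)\to\Gamma(g,h)$ in $\HH$ whenever $t_n>0$,
$t_n\to0$, and $g_n,h_n\in\ell^\infty$ converge uniformly to
$g,h\in C$.
\end{proposition}

\subsection{Functional Limit Theory and Confidence Bands}
Let $\widehat Q$ be an estimator and $\widehat Q^b$ a bootstrap draw
of it, which for fixed data is a Borel function of the resampling
variables. Weak convergence $\Rightarrow$ and convergence in
probability are understood as in van der Vaart and Wellner (1996). We
write $Y_n^b\Rightarrow_bY$ if
$\sup_\varphi|\mathrm E_b\varphi(Y_n^b)-\mathrm E\varphi(Y)|\to0$ in
probability. Here $\mathrm E_b$ is the expectation given the data, and
$\varphi$ ranges over the 1-Lipschitz functions bounded by one.

\medskip
\noindent\textbf{Assumption 2.} (Estimator and bootstrap).
\textit{For constants $a_n\to\infty$, nonrandom curves
$Q_n\in\ell^\infty$, and a random element $G$ of $C$, we have in
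$\ell^\infty$}
\[
G_n:=a_n(\widehat Q-Q_n)\Rightarrow G,\qquad
G_n^b:=a_n(\widehat Q^b-\widehat Q)\Rightarrow_bG.
\]

With $Q_n=Q$ these are the conditions used by CFG. Statements that do
not involve the bootstrap need only the first of them. Put
\[
Z_n:=a_n(\widehat Q^*-Q_n^*),\qquad
Z_n^b:=a_n\big((\widehat Q^b)^*-\widehat Q^*\big).
\]

\begin{proposition}[Limit laws and the bootstrap on the entire domain]
Let Assumption 2 hold. In parts (1)--(3), let Assumption 1 hold and
let $Q_n\to Q$ in $C_u^1$.
\begin{enumerate}
\item For every compact $K\subset\UX^1$, $Z_n\Rightarrow D_G$ and
$Z_n^b\Rightarrow_bD_G$ in $\ell^\infty(K)$.
\item If $Q$ is unfolded, then, as processes indexed by all of $\UX$,
\begin{equation}\label{eq:FCLT}
Z_n\Rightarrow D_G\quad\text{and}\quad Z_n^b\Rightarrow_bD_G
\quad\text{in }\HH.
\end{equation}
\item Suppose $Q$ is not unfolded, and the finite-dimensional
distributions of each $G(\cdot|x)$ have full support. Then there is a
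sequence $Q_n\to Q$ along which $Z_n^b\Rightarrow_bD_G$ fails in $\HH$
for every estimator satisfying Assumption 2. If no inflection shares
its level with another critical point, one can take $Q_n=Q$.
\item Suppose $Q_n=Q$ is bounded and tame. Then
$Z_n\Rightarrow\Gamma(0,G)$ in $\HH$. If $\epsilon_n\to0$ and
$a_n\epsilon_n\to\infty$, then also
\begin{equation}\label{eq:numerical}
\frac{(\widehat Q+\epsilon_nG_n^b)^*-\widehat Q^*}{\epsilon_n}
\Rightarrow_b\Gamma(0,G)\quad\text{in }\HH.
\end{equation}
\end{enumerate}
\end{proposition}

The estimator (\ref{eq:numerical}) is the numerical delta method of
Hong and Li (2018); see also D\"umbgen (1993) and Fang and Santos
(2019). For unfolded curves the ordinary bootstrap suffices, and there
is no tuning parameter to choose.

\begin{corollary}[Exact uniform bands]
In the setting of Proposition 5(2), let $G$ be centered Gaussian and
suppose $D_G$ is not almost surely zero. For $\alpha\in(0,1)$, let
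$\widehat c$ be the $(1-\alpha)$-quantile of $N(Z_n^b)$ given the
data. Then $\widehat c$ converges in probability to the
$(1-\alpha)$-quantile $c$ of $N(D_G)$, and
\[
\Pr\Big\{|\widehat Q^*(u|x)-Q_n^*(u|x)|\le
\widehat c\,\sigma(u|x)/a_n\ \text{ for all }(u,x)\in\UX\Big\}
\to1-\alpha.
\]
\end{corollary}

\textbf{Remark 1.} (\emph{Probability curves}). Let $Q_n=Q$ and let
$\widehat F$ be the distribution function of $\widehat Q$. The slope
of $F$ is unbounded near a critical value (Lemma 2), so
$a_n(\widehat F-F)$ is not uniformly bounded even when $\widehat Q-Q$
is a shift of size $1/a_n$. The appropriate band on the entire domain
is horizontal. For $\sigma=1$ the event in Corollary 2 is the same as
\[
\widehat F(y-\widehat c/a_n|x)\le F(y|x)\le
\widehat F(y+\widehat c/a_n|x)\quad\text{for all }y\in\R,\ x\in\X,
\]
so this band is asymptotically exact as well. \qed

\medskip
Finally, one can guard against ties by maximizing over nearby curves,
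in the spirit of Berger and Boos (1994). Let $\epsilon_n\to0$ with
$a_n\epsilon_n\to\infty$, and let $\mathcal K_n$ be the ball of radius
$\epsilon_n$ around zero in $C_u^1$. Let $\bar c$ be the
$(1-\alpha)$-quantile, given the data, of
\[
\bar T_n:=\sup_{f\in\mathcal K_n}
a_nN\big((\widehat Q^b+f)^*-(\widehat Q+f)^*\big).
\]

\begin{proposition}[A band that is valid for every curve]
Under Assumption 2 alone, for every $\eta>0$,
\[
\liminf_{n\to\infty}\Pr\{N(Z_n)\le\bar c+\eta\}\ge1-\alpha.
\]
Under the conditions of Corollary 2, $\bar c\to c$ in probability.
\end{proposition}

The arbitrarily small constant $\eta$ takes the place of a continuity
condition on the law of the statistic, as in Andrews and Shi (2013).
Apart from it, the protection has no first order cost at unfolded
curves.

\section{Examples}

The first example is unfolded. The other two satisfy the assumptions
of CFG and show that those assumptions do not suffice on the entire
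domain. We omit $x$ when $\X$ is a single point.

\subsection{A Curve Without Ties}
CFG illustrate their theory with $Q(u)=5\{u+\sin(2\pi u)/\pi\}$. Its
singular points $0$, $1/3$, $2/3$, $1$ have the distinct values $0$,
$3.04$, $1.96$, $5$, up to rounding. By Proposition 1(2) the curve is
unfolded, and Corollary 2 gives an exact band on $[0,1]$.

Take $Q_n=Q$. Let $u_0\approx0.857$ be the other solution of
$Q(v)=Q(1/3)$, and suppose $G$ is centered Gaussian with
$G(1/3)-G(u_0)$ nondegenerate. We have $Q^*(u_0)=Q(u_0)$, and $D_G$
jumps at $u_0$ from $G(1/3)$ to $G(u_0)$. By (\ref{eq:lip}) the
distance from $Z_n$ to $C$ tends to zero in probability, so a weak
limit of $Z_n$ in $\ell^\infty$ would have continuous paths. In view
of Proposition 5(1), no such limit exists. Moreover, we show in the
Appendix that
\begin{equation}\label{eq:max}
\Delta_t^Q(0,h)(u_0)\to\max\{h(1/3),h(u_0)\},\qquad h\in C.
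\end{equation}
This derivative is nonlinear, so the bootstrap is inconsistent at the
index $u_0$ (Fang and Santos, 2019). The bootstrap band over all
indices is nevertheless exact.

\subsection{A Tie That Invalidates the Bootstrap}
Put $w(u)=2u-1$ and $Q=w^2$, so that the two endpoints are tied. Let
$\widehat Q=Q+\xi w/\sqrt n$ and
$\widehat Q^b=\widehat Q+\xi'w/\sqrt n$, where $\xi$ and $\xi'$ are
independent standard normal variables. By symmetry $D_G=0$. Also by
symmetry, $(w^2+\theta w)^*$ depends only on $|\theta|$, and its value
at $u=1$ is $1+|\theta|$. Together with the contraction property, this
gives
\[
\|(w^2+\theta w)^*-(w^2+\theta'w)^*\|=\big||\theta|-|\theta'|\big|.
\]
Hence $\|Z_n\|=Z_n(1)=|\xi|$ and
$\|Z_n^b\|=\big||\xi+\xi'|-|\xi|\big|$. Given $|\xi|=s$, the band with
$\sigma=1$ covers $Q^*$ if and only if
$\Pr\{-3s\le\xi'\le s\}\le1-\alpha$. For $\alpha=0.05$ this means
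$s\le1.645$, and the coverage is $0.900$, both to three decimals.

Now let $Q(u|x)=w(u)^2+xw(u)$ on $\X=[-1,1]$, with the same errors.
The only tie is at $x=0$, where the vectors in Proposition 1(3) are
$(1,-1)$ and $(1,1)$. This curve is unfolded. Thus the band over all
$x$ is exact, although the band for $x=0$ alone is not.

\subsection{A Tie With No Limit Law}
For $0<s\le s_0:=e^{-3}$ define
\[
p(s)=\frac{7+\sin\log\log(1/s)}{12},\qquad
\phi_1(s)=p(s)\sqrt s,\qquad \phi_2(s)=(1-p(s))\sqrt s,
\]
and set $\phi_1(0)=\phi_2(0)=0$. Let $Q(u)=-\phi_1^{-1}(u)$ on
$[0,\phi_1(s_0)]$ and $Q(u)=-\phi_2^{-1}(1-u)$ on
$[1-\phi_2(s_0),1]$. Join the two branches below the level $-s_0$ so
that $Q$ is continuously differentiable and has one interior critical
point. Let $h:[0,1]\to[-1,0]$ be smooth, equal to $-1$ near $1$, and
zero outside $[1-\phi_2(s_0/2),1]$. For
$\widehat Q=Q+\xi h/\sqrt n$ with $\xi$ standard normal, we show in
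the Appendix that almost surely
\begin{equation}\label{eq:nolimit}
\sqrt n\,\|\widehat Q^*-Q^*\|=
\big(1-p(n^{-1/2})^2\big)\max(\xi,0)+\max(-\xi,0)+o(1).
\end{equation}
The first factor oscillates between $5/9$ and $3/4$. So the maximal
error has no limit law, and $Z_n$ has none in $\HH$.

\section{Conclusion}

This paper extends the functional limit theory of rearranged quantile
curves across critical values. For unfolded curves the usual limit
process and the ordinary bootstrap are valid on the entire domain.
Ties that the covariates do not resolve can change the limit, and
without tameness they can destroy it. Two questions remain open. One
is the exact condition at a fixed curve in which an inflection is tied
with another critical point. The other is the behavior of bands scaled
by pointwise standard errors, which are discontinuous in the limit and
so are not covered by Corollary 2.

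\appendix

\section{Proofs}

The following notation is used in the proofs of Propositions 1 and 2.
Fix $z=(u,x)$ and put $q=Q(\cdot|x)$ and $y=q^*(u)$. Let
$v_1,\dots,v_K$ be the roots of $z$, and write $r_k=r_{v_k}$ and
$f_k=f(v_k|x)$ for $f\in C$. Choose disjoint closed intervals $I_k$
such that $I_k$ is a neighborhood of $v_k$ in $[0,1]$ and
$I_k\setminus\{v_k\}$ contains no singular point. If $v_k$ is a local
extremum, put $e_k=1$ for a maximum and $e_k=-1$ for a minimum. Then
$e_k(q-y)<0$ on $I_k\setminus\{v_k\}$.

\subsection{Proof of Proposition 1}
The function $q$ is continuous with finite level sets. Hence
$F(\cdot|x)$ is a homeomorphism from the range of $q$ onto $[0,1]$,
with inverse $q^*$. The contraction property then gives $Q^*\in C$,
and dominated convergence shows that $F$ is jointly continuous.

Claim (1). The pairs $(v,x)$ with $v$ singular form a compact set, and
so does their image under $(v,x)\mapsto(Q(v|x),x)$. Since $Q^*\in C$,
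the regular set is open. It is dense because it omits finitely many
$u$ for each $x$. If $z_j\to z$, the roots of $z_j$ accumulate only at
roots of $z$. Weak compactness and a diagonal argument now give the
stated properties of $W$ at a general point.

Next let $z_j\to z$ be regular. For large $j$, the point $z_j$ has
exactly one root in $I_k$ if $v_k\in R(z)$, and at most one if
$v_k\in R_\partial(z)$. The weights $r$ of these roots tend to $r_k$.
If $v_k$ is critical, the weight of any root in $I_k$ tends to
infinity. Suppose the set $S$ of singular $v_k$ for which $I_k$
contains a root of $z_j$ does not depend on $j$. Then
\begin{equation}\label{eq:weights}
\pi_{R(z_j)}\to
\begin{cases}
\pi_{R(z)\cup S}&\text{if }S\subset R_\partial(z),\\
\delta_v&\text{if $v$ is the only critical element of }S.
\end{cases}
\end{equation}
For regular $z$ this completes the claim. To produce such sequences
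below, it suffices to find $(y_j,x_j)\to(y,x)$ such that $y_j$ is a
value of $Q(\cdot|x_j)$ not taken at a singular point, and to set
$z_j=(F(y_j|x_j),x_j)$.

Claim (2). Let $v$ be the singular root, if there is one. Take $x_j=x$
and let $y_j\to y$ from one side. One choice of side gives $S=\{v\}$.
If $v$ is an extremum and $R(z)\ne\emptyset$, the other side gives
$S=\emptyset$. By (\ref{eq:weights}), $E(z)\subset W(z)$. The same
argument shows that $\delta_v\in W(z)$ whenever $v$ is the only
critical root of $z$.

Claim (3). Let $S$ be a set of singular roots with
$R(z)\cup S\ne\emptyset$. Put $b_k=1$ for $v_k\in S$ and $b_k=-1$ for
the other singular roots. By linear independence there are
$\zeta\in\R^m$ and $\gamma\in\R$ such that
\[
\zeta^{\mathsf T}\partial_\theta Q(v_k|\psi(\theta))|_{\theta=0}
-\gamma=e_kb_k\quad\text{for all singular roots }v_k.
\]
For small $s>0$ put $x_s=\psi(s\zeta)$. Choose $y_s$ within $s/4$ of
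$y+s\gamma$, avoiding the finitely many values of $Q(\cdot|x_s)$ at
singular points. After shrinking the $I_k$, the mean value theorem
gives, for singular $v_k$, $v\in I_k$, and small $s$,
\[
\big|e_k(Q(v|x_s)-y_s)-e_k(q(v)-y)-sb_k\big|\le3s/4.
\]
If $b_k=-1$, then $e_k(Q(\cdot|x_s)-y_s)$ is negative on $I_k$. If
$b_k=1$, it is positive at $v_k$, and negative at any other fixed
point of $I_k$ for small $s$. Thus the level $y_s$ is attained in
$I_k$ exactly when $v_k\in S$. Since $S$ was arbitrary,
(\ref{eq:weights}) gives $E(z)\subset W(z)$.

Claim (4). Given $v$ and $(v_j,x_j)$ as in the statement, put
$z_j=(F(Q(v_j|x_j)|x_j),x_j)$, so that $z_j\to z$. We have
$\delta_{v_j}\in W(z_j)$ by the proof of claim (2). Since the graph of
$W$ is closed, $\delta_v\in W(z)$.

Claim (5). Sufficiency is claim (2). For necessity, note that there
are no inflections. A root at level $y'$ near a critical root $v$ has
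weight asymptotic to $|2q''(v)(y'-y)|^{-1/2}$. The normalized weights
therefore have one-sided limits as $y'\to y$. So $W(z)$ has at most
two elements, and only one if $y$ is the maximum or minimum of $q$.

Suppose $z$ has two singular roots $v$ and $v'$. If
$R(z)\neq\emptyset$, then $E(z)$ contains $\pi_{R(z)}$, a measure that
charges $v$ but not $v'$, and a measure that charges $v'$ but not $v$.
These three do not lie on a segment. If $R(z)=\emptyset$, then $q-y$
does not change sign, so $W(z)$ has one element, while $E(z)$ contains
$\delta_v$ and $\delta_{v'}$. In both cases (\ref{eq:unfolded})
fails. $\square$

\subsection{Two Lemmas}
The first lemma is a version of the pointwise criterion in B\"ucher et
al.\ (2014, Proposition 2.1). Write
$\overline f(z)=\inf_\epsilon\sup_{B(z,\epsilon)}f$ and
$\underline f(z)=\sup_\epsilon\inf_{B(z,\epsilon)}f$.

\begin{lemma}
Let $f_n,f\in\ell^\infty$. Suppose that (a) whenever $z_n\to z$,
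\[
\underline f(z)\le\liminf f_n(z_n)\le\limsup f_n(z_n)\le\overline f(z),
\]
and (b) for every open ball $B$, $\liminf\sup_Bf_n\ge\sup_Bf$ and
$\limsup\inf_Bf_n\le\inf_Bf$. Then $d(f_n,f)\to0$.
\end{lemma}

\noindent\textbf{Proof of Lemma 1.} Otherwise there are $\epsilon>0$
and a subsequence along which one of the four inequalities defining
$d$ fails at points $z_n\to z$. Eventually
$z_n\in B:=B(z,\epsilon/2)\subset B(z_n,\epsilon)$. The inequality
$f_n(z_n)>\sup_Bf+\epsilon$ contradicts (a), and
$f(z_n)>\sup_Bf_n+\epsilon$ contradicts (b). The two lower
inequalities are handled in the same way. $\square$

\medskip
As in CFG, we split the distribution function into contributions from
the individual roots. The next lemma controls the secant slopes of
these contributions, including those of singular roots. Call a
continuous function on $[0,1]$ \emph{adapted} if it is constant near
each root. Every continuous function is a uniform limit of adapted
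functions that have the same values at the roots.

\begin{lemma}
Let $q_n\to q$ in $C^1[0,1]$ and $t_n\to0$. For $b\in\R^K$ put
\begin{gather*}
F_{kn}(w)=\lambda\{v\in I_k:q_n(v)\le w\},\\
\Phi_n(w;b)=\lambda\{v\notin\textstyle\bigcup_kI_k:q(v)<y\}
+\sum_kF_{kn}(w-t_nb_k).
\end{gather*}
\begin{enumerate}
\item If $f$ is adapted with $f(v_k)=b_k$, and $w_n\to y$, then
$\lambda\{q_n+t_nf\le w_n\}=\Phi_n(w_n;b)$ for large $n$.
\item Let $w_n\ne w_n'$ both tend to $y$, and let $s_{kn}\ge0$ be the
secant slope of $F_{kn}$ between them. If $v_k$ is not critical, then
$\limsup s_{kn}\le r_k$. If $w_n,w_n'\in q_n(I_k)$ for large $n$, then
$s_{kn}\to r_k$ for noncritical $v_k$ and $s_{kn}\to\infty$ for
critical $v_k$. This inclusion always holds if $v_k$ is nonsingular or
an inflection.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma 2.} Near $v_k$ we have $f=b_k$. Away
from the roots $|q-y|$ is bounded below, so for large $n$ the
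indicators that define both sides of (1) equal $1\{q<y\}$ there. This
proves (1).

For (2), note that points of $I_k$ at which the value of $q_n$ tends
to $y$ must tend to $v_k$. If $v_k$ is not critical, $|q_n'|$ is
bounded away from zero on $I_k$ for large $n$. Then $F_{kn}$ is
Lipschitz, with derivative $1/|q_n'\circ q_n^{-1}|$ inside $q_n(I_k)$
and zero outside. This gives both assertions for such $v_k$.

If $v_k$ is critical and $w_n,w_n'\in q_n(I_k)$, there is an interval
$J_n\subset I_k$ whose endpoints are mapped by $q_n$ to $w_n$ and
$w_n'$, and whose interior is mapped strictly between them. Then
\[
|F_{kn}(w_n)-F_{kn}(w_n')|\ge\lambda(J_n),\qquad
|w_n-w_n'|\le\lambda(J_n)\sup_{J_n}|q_n'|.
\]
The intervals $J_n$ shrink to $v_k$, so the supremum tends to zero and
$s_{kn}\to\infty$. Finally, at a nonsingular root or an inflection,
$q-y$ takes both signs on $I_k$. Hence $q_n(I_k)$ eventually contains
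a fixed neighborhood of $y$. $\square$

\subsection{Proof of Proposition 2}
In the argument of $\Phi_n$ we identify a function with its vector of
values at the roots. Both parts rest on the identity
\begin{equation}\label{eq:identity}
\Phi_n(y_n+t_nm;g+h)-\Phi_n(y_n;g)=t_n\sum_ks_{kn}(m-h_k).
\end{equation}
Here $m\notin\{h_1,\dots,h_K\}$, and $s_{kn}$ is the secant slope of
$F_{kn}$ between
\begin{equation}\label{eq:args}
y_n-t_ng_k\quad\text{and}\quad y_n-t_ng_k+t_n(m-h_k).
\end{equation}

\textbf{Part 1.} Since $\Delta_n(g,h)=-\Delta_n(g+h,-h)$, it suffices
to prove the upper bound. Write $z_n=(u_n,x_n)$ and
$q_n=Q_n(\cdot|x_n)$, so that $q_n\to q$ in $C^1[0,1]$. By
(\ref{eq:lip}), at the cost of an arbitrarily small error for large
$n$, we may replace $g_n(\cdot|x_n)$ and $h_n(\cdot|x_n)$ by fixed
adapted functions with values $g_k$ and $h_k$ at the roots. We denote
these again by $g$ and $h$. Rearrangements are continuous at zero, so
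we may also assume $u_n>0$.

Put $y_n=(q_n+t_ng)^*(u_n)$. Then $y_n\to y$, and
$\Phi_n(y_n;g)\ge u_n$ for large $n$ by Lemma 2(1). Take
$m>\max_{\pi\in E(z)}\pi h$ different from all $h_k$. We claim that
the sum in (\ref{eq:identity}) is eventually nonnegative. The terms of
critical roots are nonnegative, because $\delta_{v_k}\in E(z)$ gives
$m>h_k$. There are three cases.

If some root is an inflection, its term tends to $+\infty$ by
Lemma 2(2), while the terms of noncritical roots are bounded.

If there is no inflection and $R(z)\neq\emptyset$, put
$S=\{v_k\in R_\partial(z):h_k>m\}$. By Lemma 2(2), the lower limit of
the sum is at least
\[
\sum_{v_k\in R(z)\cup S}r_k(m-h_k)
=\big(m-\pi_{R(z)\cup S}h\big)\sum_{v_k\in R(z)\cup S}r_k>0.
\]

If there is no inflection and $R(z)=\emptyset$, then
$\delta_{v_k}\in E(z)$ for every $k$, and every term is nonnegative.

This proves the claim. By Lemma 2(1) it follows that
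$\lambda\{q_n+t_ng+t_nh\le y_n+t_nm\}\ge u_n$ for large $n$. Hence
$(q_n+t_ng+t_nh)^*(u_n)\le y_n+t_nm$. Letting $m$ decrease to
$\max_{\pi\in E(z)}\pi h$ completes the proof.

\textbf{Part 2.} Step 1. We shall choose $Q_n$, $O$, and $y_n\to y$ so
that, with $q_n=Q_n(\cdot|x)$, the following holds. Whenever
$(g_k)\in O$, $\max_k|h_k|<H$, $|m|<H$, and
$m\notin\{\pi h,h_1,\dots,h_K\}$,
\begin{equation}\label{eq:sign}
\sum_ks_{kn}(m-h_k)\ \text{ eventually has the same strict sign as }\
m-\pi h.
\end{equation}
To see that this suffices, put $u_n=\Phi_n(y_n;g)$ and $z_n=(u_n,x)$.
Then $u_n\to F(y|x)=u$, and $u_n$ depends on $g$ only through $(g_k)$.
First let $g(\cdot|x)$ and $h(\cdot|x)$ be adapted. Apply
(\ref{eq:identity}), (\ref{eq:sign}), and Lemma 2(1) with $m$ slightly
above and slightly below $\pi h$. This gives
\[
(q_n+t_ng+t_nh)^*(u_n)=y_n+t_n\pi h+o(t_n).
\]
Subtracting the same relation for $h=0$ yields
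$\Delta_n(g,h)(z_n)\to\pi h$. Approximation by adapted functions and
(\ref{eq:lip}) extend this to continuous $g$ and $h$.

Step 2. Suppose no root is an inflection. Then either
$\pi=\pi_{R(z)\cup S}$ with $S\subset R_\partial(z)$, or
$\pi=\delta_v$ with $v$ critical, in which case we put $S=\{v\}$. Take
$Q_n=Q$ and $y_n=y$. Define $O$ by requiring $e_kg_k>2H$ for
$v_k\in S$, and $e_kg_k<-2H$ for the other singular roots.

Recall that $|m-h_k|<2H$. For $v_k\in S$, both points (\ref{eq:args})
eventually lie in $q(I_k)$. For singular $v_k\notin S$, both lie on
the side of $y$ that $q(I_k)$ does not meet, so $s_{kn}=0$. By
Lemma 2(2), $s_{kn}\to r_k$ for the noncritical roots in $R(z)\cup S$,
and $s_{kn}\to\infty$ for a critical root in $S$. This gives
(\ref{eq:sign}).

Step 3. Suppose some root is an inflection. Then $\pi=\delta_{v_j}$
for a critical root $v_j$. Let $\chi\in C^1[0,1]$ equal one on $I_j$
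and zero on the other $I_k$. Put $Q_n=Q+\tau_n\chi$ and
$y_n=y+\tau_n$, where $\tau_n\to0$ is chosen below. Define $O$ by
$|g_k|<3H$ for all $k$, together with $e_jg_j>2H$ if $v_j$ is an
extremum. All points (\ref{eq:args}) are then within $5Ht_n$ of $y_n$.

Let $F_k(w)=\lambda\{v\in I_k:q(v)\le w\}$. We have
$F_{jn}=F_j(\cdot-\tau_n)$, and $F_{kn}=F_k$ for $k\neq j$. Let
$\beta_n$ be the infimum of the secant slopes of $F_j$ on
$q(I_j)\cap[y-5Ht_n,y+5Ht_n]$. It does not depend on $\tau_n$, and
$\beta_n\to\infty$ by Lemma 2(2). Moreover, $s_{jn}\ge\beta_n$ for
large $n$.

If $v_j$ is the only critical root, the other $F_k$ are Lipschitz, and
(\ref{eq:sign}) holds with $\tau_n=0$. In general, for each $\tau>0$
all $F_k$ are Lipschitz on $[y+\tau/2,\infty)$ with some constant
$L(\tau)<\infty$, because $I_k\setminus\{v_k\}$ contains no critical
point. Let $\tau_n\to0$ so slowly that $\tau_n\ge10Ht_n$ and
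$L(\tau_n)/\beta_n\to0$. Then $s_{kn}/s_{jn}\to0$ for $k\ne j$, which
gives (\ref{eq:sign}). $\square$

\subsection{Proof of Corollary 1}
Write $f_n=\Delta_n(g_n,h_n)$. For $z\in\UX^1$ with $E(z)=\{\pi\}$,
put $f(z)=\pi h$. By Proposition 2(1), $f_n(z_n)\to f(z)$ whenever
$z_n\to z$, and the same holds along subsequences. If $z_j\to z$
within $\UX^1$, choose increasing $n_j$ with
$|f_{n_j}(z_j)-f(z_j)|<1/j$. It follows that $f(z_j)\to f(z)$, so $f$
is continuous on $\UX^1$. At regular points $f=D_h$, and every value
$D_h(z)$ is a limit of values of $D_h$ at regular points tending to
$z$. Hence $f=D_h$ on $\UX^1$. On a compact set, convergence along all
convergent sequences to a continuous limit is uniform. $\square$

\subsection{Proof of Proposition 3}
Assume (a). We apply Lemma 1 with $f_n=\Delta_n(g_n,h_n)$ and $f=D_h$.
By (\ref{eq:unfolded}), the interval (\ref{eq:bounds}) is contained in
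$[\min_{W(z)}\pi h,\max_{W(z)}\pi h]$. Both endpoints of the latter
are limits of $D_h$ along regular points tending to $z$, so they lie
in $[\underline f(z),\overline f(z)]$. Proposition 2(1) thus gives
condition (a) of the lemma. The supremum and infimum of $D_h$ over an
open ball are unchanged if we restrict to regular points, and
$f_n\to D_h$ at each regular point. This gives condition (b) of the
lemma.

Conversely, suppose $\pi\in E(z)$ lies outside the compact convex set
$\operatorname{conv}W(z)$. By separation in $\R^K$ there is $h\in C$
with $\pi h>D_h(z)$. Proposition 2(2) provides $Q_n$, $g$, and
$z_n\to z$ with $\Delta_n(g,h)(z_n)\to\pi h$. The function $D_h$ is
upper semicontinuous because $W$ has a closed graph. If (b) held,
(\ref{eq:d}) would therefore give
$\limsup\Delta_n(g,h)(z_n)\le D_h(z)$, a contradiction. The last
assertion follows from the last sentence of Proposition 2(2).
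$\square$

\subsection{Proof of Proposition 4}
We use two facts about o-minimal structures (van den Dries, 1998,
Chapter 3). By cell decomposition, the members of a definable family
of subsets of $[0,1]$ are disjoint unions of a bounded number of
points and intervals, whose endpoints are definable functions of the
parameter. By the monotonicity theorem, a bounded definable function
on $(0,1)$ has a limit at zero.

Let $g$ and $h$ be polynomials. By the first fact,
$\lambda\{v:Q(v|x)+tg(v|x)\le y\}$ is a definable function of
$(t,x,y)$, and likewise with $g+h$ in place of $g$. Infima and suprema
of definable families are definable. Hence
$(t,z)\mapsto\Delta_t^Q(g,h)(z)$ is definable, and so are
\[
t\mapsto\sup_B\Delta_t^Q(g,h),\qquad t\mapsto\inf_B\Delta_t^Q(g,h),
\]
for every ball $B$ in $\UX$. These functions are bounded by $\|h\|$,
so they converge as $t\downarrow0$.

Cover $\UX$ by finitely many balls of diameter less than $\epsilon$.
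For small $t$ and $t'$, the suprema over each ball differ by less than
$\epsilon$, and so do the infima. Hence
$d(\Delta_t^Q(g,h),\Delta_{t'}^Q(g,h))\le\epsilon$. Since $\HH$ is
complete, the limit $\Gamma(g,h)$ exists. Polynomials are dense in
$C$, so (\ref{eq:lip}) gives the result for general $g_n$ and $h_n$,
as well as the Lipschitz property. $\square$

\subsection{Proofs of Propositions 5 and 6 and Corollary 2}
The extended continuous mapping theorem (van der Vaart and Wellner,
1996, Theorem 1.11.1) has the following special case. If
$A_n\Rightarrow A$, where $A$ takes values in a closed set
$C_0\subset C$, and if maps $\Lambda_n$ on $\ell^\infty$ have a common
Lipschitz constant and converge pointwise on $C_0$ to $\Lambda$, then
$\Lambda_n(A_n)\Rightarrow\Lambda(A)$. We also need a bootstrap
version. Let $G'$ be a copy of $G$, independent of $G$ and of the
data.

\begin{lemma}
Let $\Lambda_n$ be maps from $\ell^\infty\times\ell^\infty$ to a
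metric space with a common Lipschitz constant. Suppose
$\Lambda_n(g,h)\to\Lambda(h)$ for all $g\in C_0$ and $h\in C$. Let
$A_n$ depend only on the data and converge weakly to a random element
of $C_0$. Then $\Lambda_n(A_n,G_n^b)\Rightarrow_b\Lambda(G)$.
\end{lemma}

\noindent\textbf{Proof of Lemma 3.} The functions
$h\mapsto\varphi(\Lambda_n(g,h))$ are bounded and Lipschitz, uniformly
in $n$, $g$, and the test function $\varphi$. By Assumption 2 we may
therefore replace $G_n^b$ by $G'$, with an error that tends to zero in
probability uniformly in $\varphi$. The remaining error is at most
$\rho_n(A_n)$, where
\[
\rho_n(g)=\mathrm E\min\{2,\operatorname{dist}(\Lambda_n(g,G'),
\Lambda(G'))\}.
\]
The $\rho_n$ have a common Lipschitz constant and tend to zero on
$C_0$ by dominated convergence. So $\rho_n(A_n)\to0$ in probability.
$\square$

\medskip
\noindent\textbf{Proof of Proposition 5.} With $t_n=1/a_n$ we have
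\[
Z_n=\Delta_n(0,G_n),\qquad Z_n^b=\Delta_n(G_n,G_n^b).
\]
Parts (1) and (2) follow from Corollary 1 and Proposition 3, using
(\ref{eq:lip}), the mapping theorem, and Lemma 3 with $C_0=C$. The
left side of (\ref{eq:numerical}) equals
$\Delta^Q_{\epsilon_n}(G_n/(a_n\epsilon_n),G_n^b)$. So part (4)
follows in the same way from Proposition 4, using Lemma 3 with
$C_0=\{0\}$.

For part (3), choose $z$ and
$\pi\in E(z)\setminus\operatorname{conv}W(z)$. Take $Q_n$ and $O$ from
Proposition 2(2) with $H=1$. For $L>0$ define
\[
T(f)=\sup_{z'\in\UX}\{f(z')-L|z'-z|\}.
\]
This functional is $(1+L)$-Lipschitz for $d$. Convergence at regular
points shows that
\begin{equation}\label{eq:lower}
\liminf_nT(\Delta_n(g,h))\ge T(D_h)\quad\text{for all }g,h\in C.
\end{equation}
By Proposition 2(2), the inequality is strict if $(g_k)\in O$,
$\max_k|h_k|<1$, and $\pi h>T(D_h)$.

By separation, the vectors $(h_k)\in(-1,1)^K$ with $\pi h>D_h(z)$ form
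a nonempty open set. By upper semicontinuity, $T(D_h)$ decreases to
$D_h(z)$ as $L\to\infty$. The support condition therefore lets us fix
$L$ so that (\ref{eq:lower}) is strict with positive probability at
$(g,h)=(G,G')$. Put
\[
\mu_n(g)=\mathrm E\arctan T(\Delta_n(g,G')),\qquad
\mu=\mathrm E\arctan T(D_{G'}).
\]
Fatou's lemma gives $\liminf\mathrm E\mu_n(G)>\mu$.

Suppose now that $Z_n^b\Rightarrow_bD_G$. By Assumption 2 and
(\ref{eq:lip}), $\mathrm E_b\arctan T(Z_n^b)-\mu_n(G_n)\to0$ in
probability. Hence $\mu_n(G_n)\to\mu$ in probability. The $\mu_n$ are
uniformly bounded and have a common Lipschitz constant, and
$G_n\Rightarrow G$. It follows that $\mathrm E\mu_n(G)\to\mu$, a
contradiction. $\square$

\medskip
\noindent\textbf{Proof of Corollary 2.} By (\ref{eq:FCLT}) and the
continuity of $N$, we have $N(Z_n)\Rightarrow N(D_G)$ and
$N(Z_n^b)\Rightarrow_bN(D_G)$. It remains to check that the
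distribution function of $N(D_G)$ is continuous and strictly
increasing on $[0,\infty)$.

The quantity $N(D_h)$ is the supremum of $|\pi_{R(z)}h|/\sigma(z)$
over regular $z$, so it is a continuous seminorm on $C$. The support
of $G$ is a linear space on which this seminorm is not identically
zero. Hence $N(D_G)$ has support $[0,\infty)$. The law of a continuous
convex functional of a Gaussian element can have an atom only at the
lower end of its support (Davydov et al., 1998, Theorem 11.1). There
is no atom at zero, because $D_G(z)$ is a nondegenerate normal
variable for some regular $z$. $\square$

\medskip
\noindent\textbf{Proof of Proposition 6.} Put
$T_n(h)=N(\Delta_n(0,h))$, so that $N(Z_n)=T_n(G_n)$. These maps are
Lipschitz with constant $L=1/\min\sigma$. By (\ref{eq:lip}),
\[
\bar T_n=\sup_{f\in\mathcal K_n}N\big(\Delta_n(G_n+a_nf,G_n^b)\big)
\ge T_n(G_n^b)-2L\inf_{f\in\mathcal K_n}\|G_n+a_nf\|.
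\]
Since $C_u^1$ is dense in $C$ and $a_n\epsilon_n\to\infty$, the
mapping theorem shows that the last infimum tends to zero in
probability.

Fix $\kappa\in(0,1-\alpha)$ and let $c_n$ be the
$(1-\alpha-\kappa)$-quantile of $T_n(G)$. Approximating indicators by
Lipschitz functions and using Assumption 2, we get
\begin{align*}
\Pr\{T_n(G_n)\le c_n+\eta/3\}&\ge\Pr\{T_n(G)\le c_n\}-o(1)
\ge1-\alpha-\kappa-o(1),\\
\textstyle\Pr_b\{T_n(G_n^b)\le c_n-\eta/3\}&\le\Pr\{T_n(G)<c_n\}+o_p(1)
\le1-\alpha-\kappa+o_p(1).
\end{align*}
The second line implies $\bar c\ge c_n-2\eta/3$ with probability
tending to one. The first line then gives the coverage bound, since
$\kappa$ is arbitrary.

Under the conditions of Corollary 2, Proposition 3 applies along
$Q_n+f_n$ for any choice of $f_n\in\mathcal K_n$. Hence
$\sup_{f\in\mathcal K_n}N(\Delta_n(g+a_nf,h))\to N(D_h)$ for all
$g,h\in C$. Lemma 3 gives $\bar T_n\Rightarrow_bN(D_G)$, and so
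$\bar c\to c$ in probability. $\square$

\subsection{Proofs for the Examples}
\textbf{Proof of (\ref{eq:max}).} The roots of $u_0$ are the local
maximum $v_1=1/3$ and the nonsingular point $v_2=u_0$. We may assume
that $h$ is adapted. Use (\ref{eq:identity}) with $q_n=q$, $g=0$, and
$y_n=y$, so that $\Phi_n(y;0)=u_0$. The first term of the sum is zero
if $m>h_1$ and tends to $-\infty$ if $m<h_1$. The second tends to
$r_2(m-h_2)$. So the sum is eventually positive if $m>\max(h_1,h_2)$
and eventually negative if $m<\max(h_1,h_2)$. The claim follows from
Lemma 2(1). $\square$

\medskip
\noindent\textbf{Proof of (\ref{eq:nolimit}).} On $(0,s_0]$ we have
$1/2\le p\le2/3$ and $|sp'(s)|\le1/36$. Hence
$2\sqrt s\,\phi_i'(s)\ge5/18$ for $i=1,2$, and
$2\sqrt s\,\phi_2'(s)\le5/9$. In particular, $Q$ is well defined and
continuously differentiable, with three critical points. Also
$Q^*(1-m)=-m^2$ for $0\le m\le\sqrt{s_0}$.

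For small $t$, the function $Q+th$ is strictly monotone on each of the
two branches. Put $m_t(s)=\lambda\{Q+th>-s\}$ for $0\le s\le s_0$.
This function increases continuously from $0$ to $\sqrt{s_0}$, and
\[
\phi_1(s)+\phi_2((s-t)_+)\le m_t(s)\le\sqrt s,\qquad
m_t(t)=\phi_1(t).
\]
The quotient $\Delta_t^Q(0,h)$ vanishes on $[0,1-\sqrt{s_0}]$. At
$u=1-m_t(s)$ its absolute value is $A_t(s):=(s-m_t(s)^2)/t$. In
particular, $A_t(t)=1-p(t)^2$.

For an upper bound, consider any sequence of pairs $(t,s)$ with
$t\to0$, $p(t)\to p_0$, and $s/t\to\kappa\in[0,\infty]$. If
$\kappa=\infty$, then
\[
A_t(s)\le\frac{2\sqrt s\,(\phi_2(s)-\phi_2(s-t))}t
\le\frac59\sqrt{\frac s{s-t}}\to\frac59\le1-p_0^2.
\]
If $\kappa<\infty$, we use that $p(\kappa't)-p(t)\to0$ locally
uniformly in $\kappa'>0$, and obtain
\[
\limsup A_t(s)\le\kappa-\Big(p_0\sqrt\kappa
+(1-p_0)\sqrt{(\kappa-1)_+}\Big)^2\le1-p_0^2.
\]
For $\kappa\ge1$ the last step uses
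$\sqrt{\kappa(\kappa-1)}\ge\kappa-1$. Thus
$\|\Delta_t^Q(0,h)\|=1-p(t)^2+o(1)$.

For $\xi>0$ we have $\Delta_t^Q(0,\xi h)=\xi\Delta_{\xi t}^Q(0,h)$ and
$p(\xi t)-p(t)\to0$. For $\xi<0$ the norm of $\Delta_t^Q(0,\xi h)$ is
at most $|\xi|$, and this value is attained at $u=1$. Taking
$t=n^{-1/2}$ gives (\ref{eq:nolimit}). $\square$

\end{document}
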